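\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\sk}[1]{\left[#1\right]_{\times}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\boldsymbol{T}}
\newcommand{\p}{{\rm p}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}(3)}

\begin{document}

\title{Drift-Free Guaranteed Performance Observer for Noise-Free SLAM with
Biased Velocities: Two Features and Non-Collinear Sightings Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear observer for three-dimensional Simultaneous Localization and
Mapping (SLAM) is developed for $n\geq1$ fixed features whose body-frame
positions are measured at all times. The velocity measurements carry an
unknown constant bias, and there is no noise. Feature errors that start within
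prescribed boundaries stay within them and decay exponentially. The usual
requirement of three non-collinear features is replaced by the condition that
the body-frame sightings collected over the whole run do not lie on one line.
This condition is necessary for any observer to find the bias. When it holds,
the bias estimate is exact and the pose error is constant after a finite time.
For $n\geq2$ that constant is the initial pose error, so no drift remains. For
$n=1$, no finite-order observer whose state depends continuously on the data
is drift-free on all such motions. For each non-collinear history of a single
feature, and given bounds on the gyro reading and bias, the least order that
limits the attitude drift to $\varepsilon$ is
$\Theta\big((\log\frac1\varepsilon/\log\log\frac1\varepsilon)^{\sigma}\big)$,
where $\sigma\in\{0,1,3\}$ is determined by how the history begins.
\end{abstract}

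\section{Introduction}

\IEEEPARstart{V}{ehicles} that work underground, under water or indoors have
to navigate without absolute positioning. Simultaneous Localization and
Mapping (SLAM) estimates the pose (attitude and position) of such a vehicle
together with the positions of the surrounding features, using body-frame
measurements alone. These measurements do not reveal the inertial frame, so
the starting pose is the only link between the map and the outside world.
Velocity bias damages this link. While the bias is being learned, the
estimated pose and map slide together, and the displacement persists after
every measurable error has vanished. This displacement is called drift below.

Nonlinear SLAM observers on Lie groups were developed in \cite{mahony} and,
with velocity bias, in \cite{zlotnik,wang}. Hashim \cite{hashim} combined this
approach with the prescribed performance functions (PPF) of \cite{bech}.
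Theorem~1 of \cite{hashim} assumes constant velocity bias, no noise, and at
least three non-collinear features. It states that the constrained feature
errors converge, that the bias error vanishes asymptotically, and that the
pose error tends to some constant, which is not identified. Later work added
known inertial directions \cite{hashimimu}, hybrid resets \cite{hashemi}, and
unbiased inertial sensors in place of velocity sensors \cite{bough,saha}.

Two other works are close to the present one. Louren\c{c}o \textit{et al.}
\cite{lourenco} gave a globally convergent Kalman filter for the body-frame
map, the linear velocity and the gyro bias. Their observability analysis lets
three non-collinear sightings be collected at different times, and the
geometric condition used here is due to them. Their stability result needs the
condition uniformly in time, and it concerns body-frame quantities. Yi
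\textit{et al.} \cite{yi} recovered the pose and the map from bearings and a
known initial pose under interval excitation. They used three features and
unbiased velocities, and left gyro bias to future work. With three
non-collinear features, the pose relative to the start also follows from point
registration \cite{horn}. With fewer, some rotations cannot be seen in the
features, and they must be integrated from a gyro whose bias is learned only
later.

This work keeps the noise-free model of \cite[Theorem~1]{hashim} and
strengthens that theorem as follows.
\begin{enumerate}
\item The feature errors respect the prescribed boundaries and decay
exponentially for every $n\geq1$, all positive gains, and every continuous
velocity, bounded or not.
\item If the sightings over the whole run are not collinear, the bias error
is zero and the pose error is constant after a finite time. Otherwise no
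observer can determine the bias.
\item Under the same condition and for $n\geq2$, the final pose error equals
the initial one. The observer has order $O(n)$.
\item For $n=1$ the drift can be made arbitrarily small, but an observer of
finite order that depends continuously on the data cannot always remove it.
The order needed for a given attitude drift is found up to constant factors.
\end{enumerate}

Several known tools are used. The bias estimate is a finite-time least-squares
estimate in the manner of \cite{adetola}, and the pose is reconstructed from
estimated parameters as in \cite{yi}. The design for $n\geq2$ uses the
splitting of a rotation into a tilt of an axis and a turn about it
\cite{tsiotras}. The design for $n=1$ carries the first-order bias correction
of inertial preintegration \cite{forster} to arbitrary order. The lower bound
uses the Borsuk--Ulam theorem as in \cite{devore}, and a quantitative form of
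the idea from ensemble control that noncommuting rotations generate
polynomials in a parameter \cite{khaneja}.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:prob} states
the problem. Section~\ref{sec:obs} presents the observer and the main theorem.
Section~\ref{sec:order} determines the order required with one feature.
Section~\ref{sec:con} concludes, and the Appendix proves a lemma used in the
lower bound.

\section{Preliminaries and Math Notation}\label{sec:pre}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral
norm of a matrix, $\I_k$ is the identity matrix, and $(s)_+=\max\{s,0\}$. A
pose $\T\in\mathbb{SE}(3)$ is the homogeneous matrix formed from an attitude
$R\in\SO$ and a position $P\in\R^3$. A pose together with $n$ points is an
element of $\mathbb{SLAM}_n(3)$. The matrix $\sk{x}$ is defined by
$\sk{x}y=x\times y$. It satisfies $\|\sk{x}\|=\|x\|$ and
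$R\sk{x}R^\top=\sk{Rx}$. Coordinates refer to a right-handed orthonormal basis
$\iota_1,\iota_2,\iota_3$. Define
\[
G(y)=\begin{bmatrix}-\sk{y}&\I_3\end{bmatrix}\in\R^{3\times6},\qquad
H(x)=2\frac{xx^\top}{\|x\|^2}-\I_3\in\SO\quad(x\neq0).
\]
Thus $H(x)$ is the half-turn about $x$.

Let ${\rm pol}(A)=A(A^\top A)^{-1/2}$. Suppose that $\|A-S\|\leq1/2$ for some
$S\in\SO$. Then $\det A>0$, and the singular values of $A$ are within
$\|A-S\|$ of one. Hence ${\rm pol}$ is smooth at $A$, ${\rm pol}(A)\in\SO$,
and
\begin{equation}
\|{\rm pol}(A)-S\|\leq2\|A-S\|.\label{eq:pol}
\end{equation}

\section{Problem Formulation}\label{sec:prob}

A vehicle moves among $n\geq1$ distinct fixed features
$\p_1,\ldots,\p_n\in\R^3$. Its group velocity $U=[\Omega^\top,V^\top]^\top$ is
continuous on $[0,\infty)$. The motion and the measurements are
\begin{equation}
\dot R=R\sk{\Omega},\qquad\dot P=RV,\qquad
U_m=U+b_U,\qquad y_i=R^\top(\p_i-P),\label{eq:model}
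\end{equation}
where $U_m=[\Omega_m^\top,V_m^\top]^\top$, and
$b_U=[b_\Omega^\top,b_V^\top]^\top$ is constant and unknown. Differentiation
gives
\begin{equation}
\dot y_i=-\Omega\times y_i-V=-G(y_i)U.\label{eq:ydot}
\end{equation}
Let $\mathcal Y_t=\{y_i(s):0\leq s\leq t,\ 1\leq i\leq n\}$ be the set of
sightings up to time $t$.

\begin{assum}\label{as:one}
For some $t>0$, the set $\mathcal Y_t$ is not contained in a line.
\end{assum}

\begin{rem}
Three non-collinear features satisfy Assumption~\ref{as:one} for every motion
and every $t>0$. One feature is often enough. The simulation in \cite{hashim}
has $\Omega=[0,0,0.2]^\top$, $V=[1.8,0,0]^\top$, $R(0)=\I_3$,
$P(0)=[0,0,3]^\top$ and $\p_1=[8,8,0]^\top$. There,
$y_1=R^\top[8,-1,-3]^\top+[0,9,0]^\top$ traces a circle.
\end{rem}

The errors are those of \cite{hashim}. The pose error
$\tilde\T=\hat\T\T^{-1}$ has components $\tilde R=\hat RR^\top$ and
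$\tilde P=\hat P-\tilde RP$. The bias error is $\tilde b_U=b_U-\hat b_U$, and
the feature errors are
\begin{equation}
e_i=\hat\p_i-(\tilde R\p_i+\tilde P)=\hat\p_i-(\hat Ry_i+\hat P).\label{eq:e}
\end{equation}
Moving the trajectory and the map by one rigid transformation leaves the data
unchanged, so $\tilde\T(0)$ cannot be inferred. An observer is called
\emph{drift-free} on a trajectory if $\tilde\T(t)\to\tilde\T(0)$. If such an
observer starts at the true pose and $e_i\to0$, it recovers the true pose and
the true map.

\section{Nonlinear Observer Design with Guaranteed Performance}\label{sec:obs}

This section first transforms the constrained feature errors into
unconstrained ones, and then constructs the observer.

\subsection{Guaranteed Performance}

For $i=1,\ldots,n$ and $k=1,2,3$, choose a bounded $C^1$ function
$\xi_{i,k}:[0,\infty)\to(0,\infty)$. The requirement is
$|e_{i,k}(t)|<\xi_{i,k}(t)$ for all $t$. This covers the symmetric exponential
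boundaries in \cite[Theorem~1]{hashim}, and also boundaries that shrink to
zero. Following \cite{bech,hashim}, set
\[
E_{i,k}=\frac12\ln\frac{1+e_{i,k}/\xi_{i,k}}{1-e_{i,k}/\xi_{i,k}},\qquad
\Lambda_i={\rm diag}_k\Big(\frac{\cosh^2E_{i,k}}{\xi_{i,k}}\Big),\qquad
\mu_i={\rm diag}_k\Big(\frac{\dot\xi_{i,k}}{\xi_{i,k}}\Big).
\]
Then
\begin{equation}
e_{i,k}=\xi_{i,k}\tanh E_{i,k},\qquad
\dot E_i=\Lambda_i(\dot e_i-\mu_ie_i),\label{eq:E}
\end{equation}
so the requirement holds as long as $E_i$ is finite.

\subsection{Nonlinear Observer Design}

Choose gains $k_f,k_w,k_p>0$, initial estimates $\hat R_0\in\SO$,
$\hat P_0\in\R^3$, $\hat b_0\in\R^6$, and a positive nonincreasing $C^1$
function $\rho$ with $\rho(t)\to0$. The bias is estimated by
\begin{align}
\dot\chi_i&=k_f(y_i-\chi_i)-G(y_i)U_m,&
\dot\Phi_i&=-k_f\Phi_i+G(y_i),\label{eq:filt}\\
\dot m&=\textstyle\sum_i\Phi_i^\top(y_i-\chi_i),&
\dot M&=\textstyle\sum_i\Phi_i^\top\Phi_i,\label{eq:gram}\\
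\hat b_U&=(M+\nu\I_6)^{-1}(m+\nu\hat b_0),&
\nu&=(\rho-\lambda)_+,\label{eq:bhat}
\end{align}
where $\lambda=\lambda_{\min}(M)$, $\chi_i(0)=y_i(0)$, and $\Phi_i,m,M$ start
at zero.

The attitude is stored as a function of the gyro bias, and this function is
evaluated at the current bias estimate. A better estimate therefore also
corrects the rotation integrated in the past. Both designs below use an
auxiliary attitude $\bar R$ with $\bar R(0)=\hat R_0$.

\emph{Two or more features.} Let $u=(y_2-y_1)/\|y_2-y_1\|$, $r=\hat R_0u(0)$,
$v=\bar Ru$ and $c=r^\top v$. Set
\begin{align}
\dot{\bar R}&=\bar R\sk{\Omega_m}-\frac{k_w}{1+c}\sk{r\times v}\bar R,\qquad
\dot\beta=\frac{\bar R^\top(r+v)}{1+c},\quad\beta(0)=0,\label{eq:two}\\
\hat R&=\exp\big(-\beta^\top\hat b_\Omega\sk{r}\big)H(r)H(r+v)\bar R.
\label{eq:twoout}
\end{align}

\emph{One feature.} Fix an integer $K\geq0$. Let
$g=\min\{1,(2-\lambda/\rho)_+\}$ and $\gamma(t)=\int_0^tg$. Put $S_0=\I_3$.
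For multi-indices $\alpha\in\mathbb N^3$ with $1\leq|\alpha|\leq K$, set
\begin{align}
\dot{\bar R}&=\bar R\sk{\Omega_m-(1-g)\hat b_\Omega},\qquad
\dot S_\alpha=-g\sum_{j:\alpha_j\geq1}S_{\alpha-1_j}\sk{\bar R\iota_j},
\quad S_\alpha(0)=0,\label{eq:one}\\
\hat R&={\rm pol}\Big(\sum_{|\alpha|\leq K}S_\alpha\hat x^\alpha\Big)\bar R,
\qquad
\hat x=\frac{\hat b_\Omega}{\max\{1,\,6\gamma\|\hat b_\Omega\|/(K+1)\}},
\label{eq:oneout}
\end{align}
where $1_j$ is the $j$th unit multi-index.

In both cases the position and the map are given by
\begin{equation}
\hat P=\p^\circ-\hat Ry_1,\qquad
\dot{\hat\p}_i=\mu_ie_i-k_p(\Lambda_i+\Lambda_i^{-1})E_i,\label{eq:map}
\end{equation}
where $\p^\circ=\hat R_0y_1(0)+\hat P_0$. The map law is that of \cite{hashim}
with the added term $\mu_ie_i$. Unlike in \cite{hashim}, the pose is an output
computed from the state and the current measurement. No measurement is
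differentiated. At $t=0$ the outputs equal $\hat R_0$, $\hat P_0$ and
$\hat b_0$.

\begin{thm}\label{thm:main}
Consider the noise-free system \eqref{eq:model} with $n\geq1$, and the
observer \eqref{eq:filt}--\eqref{eq:map} with any positive gains and any
initial estimates such that $|e_{i,k}(0)|<\xi_{i,k}(0)$. The estimate exists
in $\mathbb{SLAM}_n(3)$ for all $t\geq0$, and:
\begin{enumerate}
\item[(1)] $|e_{i,k}(t)|<\xi_{i,k}(t)$ for all $t$, and both $E_i$ and $e_i$
are $O(\exp(-k_pt))$;
\item[(2)] $\|\tilde b_U(t)\|\leq(1-\lambda(t)/\rho(t))_+\|\tilde b_U(0)\|$ for
all $t$.
\end{enumerate}
If Assumption~\ref{as:one} holds, then
$t_*=\inf\{t:\lambda(t)\geq2\rho(t)\}$ is finite, and:
\begin{enumerate}
\item[(3)] for $t\geq t_*$, $\tilde b_U=0$ and $(\tilde R,\tilde P)$ equals a
constant $(R_c,P_c)$;
\item[(4)] if $n\geq2$, then $(R_c,P_c)=(\tilde R(0),\tilde P(0))$. If $n=1$,
then $P_c-\tilde P(0)=-(R_c-\tilde R(0))\p_1$ and
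\begin{equation}
\|R_c-\tilde R(0)\|\leq2\Big(\frac{6t_*\|b_\Omega\|}{K+1}\Big)^{K+1}.
\label{eq:drift}
\end{equation}
\end{enumerate}
If Assumption~\ref{as:one} fails, then:
\begin{enumerate}
\item[(5)] a second trajectory has the same initial pose, features and
measurements, but a different bias. No observer achieves $\tilde b_U\to0$ on
both. If $\Omega$ is bounded, no observer makes $\tilde R$ converge on both.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Step 1: the bias.} By \eqref{eq:ydot} and \eqref{eq:filt},
\[
\tfrac{d}{dt}(y_i-\chi_i)=-k_f(y_i-\chi_i)+G(y_i)b_U.
\]
Hence $y_i-\chi_i=\Phi_ib_U$ and $m=Mb_U$. It follows that
$\tilde b_U=\nu(M+\nu\I_6)^{-1}\tilde b_U(0)$. The least eigenvalue of
$M+\nu\I_6$ is $\max\{\lambda,\rho\}$, which proves item (2).

For $t>0$, a vector $\zeta=[\zeta_1^\top,\zeta_2^\top]^\top$ lies in
$\ker M(t)$ exactly when every $\Phi_i\zeta$ vanishes on $[0,t]$. By
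\eqref{eq:filt}, this is equivalent to the vanishing of every $G(y_i)\zeta$ on
$[0,t]$. Thus
\begin{equation}
\ker M(t)=\{\zeta:\zeta_1\times y+\zeta_2=0\text{ for all }y\in\mathcal Y_t\}.
\label{eq:ker}
\end{equation}
For $\zeta\neq0$, the solutions $y$ of $\zeta_1\times y+\zeta_2=0$ form a line
or the empty set. Under Assumption~\ref{as:one}, $\lambda$ therefore becomes
positive. Since $\lambda$ is nondecreasing and $\rho$ decreases to zero, $t_*$
is finite and $\lambda\geq2\rho$ on $[t_*,\infty)$. By item (2),
$\tilde b_U=0$ there.

In the next two steps let $R^\circ=\tilde R(0)R$. Then
$\dot R^\circ=R^\circ\sk{\Omega}$ and $R^\circ(0)=\hat R_0$.

\emph{Step 2: the attitude for $n\geq2$.} The vector $R^\circ u$ is constant
and so equals $r$. The rotation $Q=\bar RR^{\circ\top}$ thus satisfies $Qr=v$
and $Q(0)=\I_3$. While $c>-1$,
\[
\dot Q=\sk{\varpi}Q,\qquad\varpi=\bar Rb_\Omega-\frac{k_w}{1+c}\,r\times v.
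\]
Since $\|r\times v\|^2=1-c^2$,
\[
\dot c=\varpi^\top(v\times r)\geq k_w(1-c)-\|b_\Omega\|\sqrt{1-c^2}.
\]
The right side is positive when
$c<c_0=(k_w^2-\|b_\Omega\|^2)/(k_w^2+\|b_\Omega\|^2)$. As $c(0)=1$, one has
$c\geq c_0>-1$ throughout. Hence \eqref{eq:two} and \eqref{eq:twoout} are
defined for all time.

Put $q=(r+v)/\|r+v\|$ and $A=H(q)H(r)$. Then $Ar=v$, $A(0)=\I_3$, and
\[
\dot AA^\top=2(\dot qq^\top-q\dot q^\top)=2\sk{q\times\dot q}.
\]
The rotation $A^\top Q$ fixes $r$. Therefore $Q=A\exp(\varphi\sk{r})$ for a
$C^1$ real function $\varphi$ with $\varphi(0)=0$. Differentiation gives
$\varpi=2q\times\dot q+\dot\varphi v$. Both $q\times\dot q$ and $r\times v$
are orthogonal to $r+v$, so
\[
(1+c)\dot\varphi=(r+v)^\top\bar Rb_\Omega.
\]
Thus $\varphi=\beta^\top b_\Omega$: the one angle that the two features do not
reveal is exactly linear in the bias. By \eqref{eq:twoout},
$\hat RR^{\circ\top}=\exp(-\beta^\top\hat b_\Omega\sk{r})A^\top Q$, that is,
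\begin{equation}
\tilde R(t)=\exp\big(\beta^\top\tilde b_\Omega\sk{r}\big)\tilde R(0),
\qquad t\geq0.\label{eq:exact}
\end{equation}
Under Assumption~\ref{as:one}, $\tilde R(t)=\tilde R(0)$ for $t\geq t_*$.

\emph{Step 3: the attitude for $n=1$.} If $g<1$, then $\lambda>\rho$ and
$\hat b_U=b_U$. Hence $(1-g)\hat b_\Omega=(1-g)b_\Omega$ at all times. For
fixed $x\in\R^3$, let $S(t,x)\in\SO$ solve
\[
\dot S=-gS\sk{\bar Rx},\qquad S(0,x)=\I_3.
\]
Differentiating $R^\circ\bar R^\top$ shows that it equals $S(t,b_\Omega)$. By
\eqref{eq:one}, the polynomials $S^{(k)}=\sum_{|\alpha|\leq k}S_\alpha x^\alpha$
satisfy
\[
S-S^{(k)}=-\int_0^tg\,\big(S-S^{(k-1)}\big)\sk{\bar Rx}ds,\qquad0\leq k\leq K,
\]
where $S^{(-1)}=0$. Since $\|S\|=1$, induction gives
\begin{equation}
\|S(t,x)-S^{(K)}(t,x)\|\leq\frac{(\gamma\|x\|)^{K+1}}{(K+1)!}
\leq\Big(\frac{3\gamma\|x\|}{K+1}\Big)^{K+1}.\label{eq:rem}
\end{equation}
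At $x=\hat x(t)$ this is at most $1/2$, so \eqref{eq:oneout} always defines a
rotation. Moreover,
\[
\tilde R(t)\tilde R(0)^\top
={\rm pol}\big(S^{(K)}(t,\hat x)\big)S(t,b_\Omega)^\top.
\]
Under Assumption~\ref{as:one} and for $t\geq t_*$, one has $g=0$,
$\hat b_U=b_U$ and $\gamma\leq t_*$. The right side is then constant. If
$6t_*\|b_\Omega\|\leq K+1$, then $\hat x=b_\Omega$, and \eqref{eq:drift}
follows from \eqref{eq:pol} and \eqref{eq:rem}. Otherwise the right side of
\eqref{eq:drift} exceeds $2$, and the bound is trivial.

\emph{Step 4: the position and the map.} From \eqref{eq:model} and
\eqref{eq:map}, $\tilde P=\p^\circ-\tilde R\p_1$. With Steps 1--3, this proves
items (3) and (4). It also gives
\[
e_i=\hat\p_i-w_i,\qquad w_i=\p^\circ+\tilde R(\p_i-\p_1).
\]
The function $w_i$ does not depend on the map estimate. It is locally
Lipschitz in $t$, because $\lambda$, $\hat b_U$ and $\hat R$ are.

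Each $w_i$ is eventually constant. Under Assumption~\ref{as:one} this follows
from item (3), and for $n=1$ one has $w_1=\p^\circ$. If $n\geq2$ and the
assumption fails, the features are collinear. Then $\tilde R(0)(\p_i-\p_1)$ is
parallel to $r$, and $w_i$ is constant by \eqref{eq:exact}.

By \eqref{eq:E} and \eqref{eq:map},
$\dot E_i=-k_p(\Lambda_i^2+\I_3)E_i-\Lambda_i\dot w_i$ almost everywhere.
Hence
\[
\frac12\frac{d}{dt}\|E_i\|^2
\leq-k_p\|E_i\|^2-k_p\|\Lambda_iE_i\|^2+\|\Lambda_iE_i\|\|\dot w_i\|
\leq-k_p\|E_i\|^2+\frac{\|\dot w_i\|^2}{4k_p}.
\]
Thus $E_i$ cannot escape in finite time, and it decays at rate $k_p$ once
$w_i$ is constant. Since $|e_{i,k}|\leq\xi_{i,k}|E_{i,k}|$, item (1) follows.

\emph{Step 5: necessity.} Suppose that all sightings lie on the line through
$x_0$ with unit direction $a$. The vector
$\zeta=[a^\top,(x_0\times a)^\top]^\top$ satisfies
$G(y_i)\zeta=a\times(y_i-x_0)=0$. Keep the initial pose and the features, and
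take the velocity $U'=U-\zeta$ and the bias $b_U'=b_U+\zeta$. Then $U_m'=U_m$.
Each $y_i$ also solves \eqref{eq:ydot} with $U'$, so $y_i'=y_i$ by uniqueness.
Any observer returns the same estimates on the two trajectories, although the
biases differ.

If both attitude errors converged, so would
$\tilde R^\top\tilde R'=RR'^\top$. Its derivative $R\sk{a}R'^\top$ has norm
one, and is uniformly continuous when $\Omega$ is bounded. This contradicts
Barbalat's lemma and proves item (5).
\end{proof}

\begin{rem}[Prescribed time]
Suppose that $\mathcal Y_{t_f}$ is not collinear for a given $t_f>0$. Then
$\rho$ may be chosen positive on $[0,t_f)$ and zero afterwards, with $\nu=g=0$
from $t_*$ on. Since $\lambda(t_f)>0$, continuity gives $t_*<t_f$, and the
proof is unchanged. Under the hypothesis of \cite{hashim}, the bias error and
the drift therefore vanish by any time chosen in advance.
\end{rem}

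\section{Observer Order with a Single Feature}\label{sec:order}

Theorem~\ref{thm:main} removes the drift with two features, but only makes it
small with one. This section shows that the difference belongs to the problem
and not to the design.

An \emph{observer of order $d$} has a state in $\R^d$ with two properties for
every $s\geq0$. First, the state at time $s$ is a continuous function of the
measurements on $[0,s]$, in the uniform norm. Second, the estimates at any
$t\geq s$ are determined by that state and the measurements on $[s,t]$. This
covers time-varying locally Lipschitz differential equations with arbitrary
output maps, including the observer above. Some regularity is indispensable,
since one real number can encode an entire signal.

Fix $B,\omega>0$ and a $C^1$ curve $y^\circ:[0,\infty)\to\R^3$ that is not
contained in a line. Let $\mathcal C$ be the class of trajectories with
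\[
n=1,\qquad\T(0)=\I_4,\qquad y_1=y^\circ,\qquad\|b_\Omega\|\leq B,\qquad
\sup_t\|\Omega_m(t)\|\leq\omega.
\]
Let $d(\varepsilon)$ be the least order of an observer with
$\limsup_{t\to\infty}\|\hat R-R\|\leq\varepsilon$ throughout $\mathcal C$. The
observer may be tuned to $\mathcal C$ and $\varepsilon$. Define
\[
\sigma=\begin{cases}
3&\text{if $y^\circ$ is constant on some $[0,\tau]$ with $\tau>0$},\\
1&\text{if it is not, but stays on a line over some $[0,\tau]$ with $\tau>0$},\\
0&\text{otherwise},
\end{cases}
\qquad\kappa(\varepsilon)=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.
\]
By \eqref{eq:ker}, $\sigma$ is the number of bias directions that are hidden
at the start of the run.

For a gyro reading $\Omega_m$ and $b\in\R^3$, let $D_b(t;\Omega_m)$ solve
$\dot D=D\sk{\Omega_m-b}$ with $D(0)=\I_3$. The following lemma is proved in
the Appendix.

\begin{lem}\label{lem:family}
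Let $\sigma\in\{1,3\}$ and $B,\omega,\tau>0$. For every sufficiently large
integer $K$, there are a Euclidean space $\mathcal Z$ with
$\dim\mathcal Z>3K^\sigma/2$ and an affine family of smooth functions
$\Omega^z$, indexed by the unit ball of $\mathcal Z$, with the following
properties. Each $\Omega^z$ is supported in $(0,\tau)$ and bounded in norm by
$\omega$. For all $z,z'$ in the ball, some
$b\in{\rm span}\{\iota_1,\ldots,\iota_\sigma\}$ with $\|b\|\leq B$ satisfies
\[
\|D_b(\tau;\Omega^z)-D_b(\tau;\Omega^{z'})\|\geq K^{-313K}\|z-z'\|.
\]
\end{lem}

\begin{thm}\label{thm:order}
There are absolute constants $c_1,c_2>0$ such that, for every class
$\mathcal C$ as above and all sufficiently small $\varepsilon>0$,
\[
c_1\kappa(\varepsilon)^\sigma\leq d(\varepsilon)\leq
c_2\kappa(\varepsilon)^\sigma\quad\text{if }\sigma\in\{1,3\},\qquad
d(\varepsilon)\leq c_2\quad\text{if }\sigma=0.
\]
In particular, if $\sigma\geq1$, no observer of finite order is drift-free
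throughout $\mathcal C$.
\end{thm}

\begin{proof}
If $\sigma=1$, choose the basis so that $\iota_1$ is the direction of the
initial line.

\emph{Upper bounds.} Take $\hat R_0=\I_3$. The matrix $M(t)$, and hence $t_*$,
is the same throughout $\mathcal C$. If $\sigma=0$, then $\lambda(\delta)>0$
for $\delta=\varepsilon/(12B)$. Choosing $\rho(0)\leq\lambda(\delta)/2$ gives
$t_*\leq\delta$, and \eqref{eq:drift} with $K=0$ suffices.

If $\sigma\geq1$, fix $\rho$ and take the least $K$ with
$2(6t_*B/(K+1))^{K+1}\leq\varepsilon/2$. Then $K\sim\kappa(\varepsilon)$. For
$\sigma=3$, Theorem~\ref{thm:main} gives the required accuracy with
$9\binom{K+3}{3}+O(1)$ states.

For $\sigma=1$, let $\delta=\min\{\tau,\varepsilon/(2B)\}$. The set
$\mathcal Y_\delta$ contains two distinct points of the line. By
\eqref{eq:ker}, every $\zeta\in\ker M(\delta)$ has $\zeta_1$ parallel to
$\iota_1$. Hence $b^\perp=(\I_3-\iota_1\iota_1^\top)b_\Omega$ is a fixed linear
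function of $m(\delta)$, and it can be stored. On $[0,\delta]$, integrate
$\Omega_m$ without correction. This leaves an attitude error of at most
$B\delta\leq\varepsilon/2$. At time $\delta$, start \eqref{eq:one} and
\eqref{eq:oneout} from the resulting attitude, with $\Omega_m-b^\perp$ in
place of $\Omega_m$ and $\iota_1\iota_1^\top\hat b_\Omega$ in place of
$\hat b_\Omega$. Step 3 applies to the remaining bias
$\iota_1\iota_1^\top b_\Omega$ and bounds the further drift by $\varepsilon/2$.
Only the coefficients with $\alpha=(k,0,0)$ are used, and their equations
involve no others. The order is $9K+O(1)$.

\emph{Lower bounds.} Take the largest $K$ with $K^{-313K}>\varepsilon$, so
that $K\sim\kappa(\varepsilon)/313$. For $z$ and $b$ as in
Lemma~\ref{lem:family}, define a trajectory by $\T(0)=\I_4$,
$\p_1=y^\circ(0)$, and
\[
\Omega=\Omega^z-b,\qquad V=-\dot y^\circ-\Omega\times y^\circ,\qquad
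b_\Omega=b,\qquad b_V=y^\circ(0)\times b.
\]
By \eqref{eq:ydot} it belongs to $\mathcal C$. Its velocity measurements are
\[
\Omega_m=\Omega^z,\qquad
V_m=-\dot y^\circ-\Omega^z\times y^\circ+b\times(y^\circ-y^\circ(0)).
\]
On $[0,\tau]$ the last term vanishes, so the data depend only on $z$. On
$[\tau,\infty)$ they depend only on $b$.

Suppose that an observer of order $d<\dim\mathcal Z$ has accuracy
$\varepsilon$. Its state at time $\tau$ is a continuous map from the unit
sphere of $\mathcal Z$ to $\R^d$. By the Borsuk--Ulam theorem, it takes the
same value at some antipodal pair $z,-z$. Choose $b$ for this pair by
Lemma~\ref{lem:family}. The two trajectories produce the same $\hat R(t)$ for
all $t\geq\tau$. Their true attitudes are
\[
D_b(\tau;\Omega^{\pm z})\exp\big(-(t-\tau)\sk{b}\big),
\]
which stay at a constant distance of at least $2K^{-313K}>2\varepsilon$. This
is a contradiction, so $d(\varepsilon)>3K^\sigma/2$. A drift-free observer
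would give every accuracy $\varepsilon>0$ with one fixed order, which proves
the last claim.
\end{proof}

\section{Conclusion}\label{sec:con}

In noise-free SLAM with constant velocity bias and continuously measured
features, prescribed performance can be achieved with any number of features.
The bias can be determined exactly when the sightings are not collinear, and
it is then found in finite time. Under this condition, two is the least number
of features for which a finite-order observer, continuous in its data, can
always remove the drift. With one feature, the order needed for attitude drift
$\varepsilon$ is bounded, or grows like $\kappa(\varepsilon)$ or
$\kappa(\varepsilon)^3$, according to how the feature history begins.
Measurement noise, feature bias and intermittent visibility are outside the
scope of these results.

\section*{Appendix}
\begin{center}\textbf{Proof of Lemma~\ref{lem:family}}\end{center}

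The proof builds one gyro reading along which many small perturbations have
independent effects, as functions of $b$. Throughout, $K$ is large in terms of
$B,\omega,\tau$. Set
\[
N=3K^\sigma,\qquad\Xi=B+\omega,\qquad h=\frac{\tau}{144K^4},\qquad
\eta=K^{-52K},
\]
so that $h\leq1$ and $h\Xi\leq1/4$. Let $\mathcal G$ be the grid of points
$\frac{B}{2K}\sum_{j\leq\sigma}k_j\iota_j$ with $k_j\in\{1,\ldots,K\}$. It
lies in the ball of radius $B$. Let $\mathcal H\cong\R^N$ be the Euclidean
space of functions $\mathcal G\to\R^3$. Matrix functions of $b$ act on
$\mathcal H$ pointwise, and rotation-valued ones act isometrically. Define
\[
X_0=-\sk{b},\qquad X_j=\sk{\tfrac\omega2\iota_j-b}\quad(j=1,2,3),\qquad
\Gamma_j=\exp(hX_j)\quad(j=0,\ldots,3).
\]
A \emph{word} is a product of the $X_j$. A \emph{short product} is a product
of at most $24K$ of the $\Gamma_j$. Empty products are allowed. The
\emph{weight} of a linear combination of words, with coefficients independent
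of $b$, is the sum of the absolute values of its coefficients.

\emph{Step 1: for each unit vector $\ell\in\mathcal H$, there are a short
product $\Pi$ and an index $j$ with
$|\langle\ell,\Pi\iota_j\rangle|\geq\eta$.}

Let $J_k=\sk{\iota_k}=2(X_k-X_0)/\omega$. Every $3\times3$ matrix $A$
satisfies $\sum_kJ_kAJ_k=A^\top-{\rm tr}(A)\I_3$. The matrix $A=J_l\sk{b}$ has
trace $-2b_l$, so
\[
2b_l\I_3=\sum_{k=1}^3J_kJ_l\sk{b}J_k-\sk{b}J_l.
\]
Thus $b_l\I_3$ is a combination of words of length at most four, with weight
depending only on $\omega$.

Choose $b^*\in\mathcal G$ and $j$ with $|\iota_j^\top\ell(b^*)|\geq N^{-1/2}$.
Let $\mathcal L$ be the tensor-product Lagrange polynomial that equals one at
$b^*$ and zero on the rest of $\mathcal G$. It is a product of at most $3K$
factors $(b_l-x)/(b_l^*-x)$, where $|x|\leq B/2$ and $|b_l^*-x|\geq B/(2K)$.
Hence $\mathcal L\I_3$ is a combination of words of length at most $12K$, with
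weight at most $(C_0K)^{3K}$ for some $C_0=C_0(B,\omega)\geq1$. Since
$\langle\ell,\mathcal L\iota_j\rangle=\iota_j^\top\ell(b^*)$, some word $W$ of
length $L\leq12K$ satisfies
\begin{equation}
|\langle\ell,W\iota_j\rangle|\geq N^{-1/2}(C_0K)^{-3K}.\label{eq:word}
\end{equation}

Put $\Delta_i=\Gamma_i-\I_3$. Then $\|\Delta_i\|\leq h\Xi\leq1/4$ and
$hX_i=\sum_{k\geq1}(-1)^{k+1}\Delta_i^k/k$. Multiplying these series expresses
$h^LW$ as a series of monomials in the $\Delta_i$. It has at most $2^k$ terms
of degree $k$, each with a coefficient of modulus at most one.

Let $\eta_\ell$ be the maximum of $|\langle\ell,\Pi\iota_j\rangle|$ over short
products. A monomial of degree $k\leq24K$ is a signed sum of $2^k$ short
products, so it contributes at most $2^k\eta_\ell$ to
$|\langle\ell,h^LW\iota_j\rangle|$. A monomial of degree $k>24K$ contributes
at most $N^{1/2}(h\Xi)^k$. Summing and using \eqref{eq:word} gives
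\[
h^{12K}N^{-1/2}(C_0K)^{-3K}\leq4^{24K+1}\eta_\ell+N^{1/2}(2h\Xi)^{24K}.
\]
The ratio of the last term to the left side is
$N(C_0K)^{3K}(4\Xi^2h)^{12K}$, which tends to zero. The left side equals
$K^{-51K}\exp(O(K))$. Hence $\eta_\ell\geq\eta$ for large $K$, uniformly in
$\ell$.

\emph{Step 2: one reading with many independent responses.}

Set $\Pi_0=\I_3$. Suppose that $\Pi_{k-1}$ and
$f_1,\ldots,f_{k-1}\in\mathcal H$ have been chosen, where $k\leq N$. Take a
unit vector $\ell$ orthogonal to these $f_i$. Apply Step 1 to the unit vector
$\Pi_{k-1}^\top\ell$ to obtain $\Pi$ and $j_k$. Set $\Pi_k=\Pi_{k-1}\Pi$ and
$f_k=\Pi_k\iota_{j_k}$. Then $|\langle\ell,f_k\rangle|\geq\eta$, so $f_k$ is
at distance at least $\eta$ from the span of its predecessors.

The matrix $F=[f_1,\ldots,f_N]$ therefore has $|\det F|\geq\eta^N$. Its
columns have norm at most $\sqrt N$, so $\|F\|\leq N$. Let
$s_1\geq\cdots\geq s_N$ be its singular values and $N'=\lfloor N/2\rfloor$.
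From $\eta^N\leq N^{N'}s_{N'+1}^{N-N'}$ one obtains $s_{N'+1}\geq s$, where
$s=\eta^2/N$. Let $\mathcal Z\subset\R^N$ be spanned by the first $N'+1$ right
singular vectors. Then $\dim\mathcal Z>N/2$ and
\begin{equation}
\|Fz\|\geq s\|z\|,\qquad z\in\mathcal Z.\label{eq:sv}
\end{equation}

Each factor $\Gamma_j$ is the solution over time $h$ for a constant reading of
norm at most $\omega/2$. Hence there is one piecewise constant reading
$\Omega^\flat$, bounded by $\omega/2$, such that
$\Pi_k(b)=D_b(t_k;\Omega^\flat)$ for all $b$ and $k$. The times satisfy
$0\leq t_1\leq\cdots\leq t_N\leq24KNh\leq\tau/2$. Set $\Omega^\flat=0$ after
$t_N$.

\emph{Step 3: perturbation.}

Let $\theta=s/(4(2+\Xi)N)$, which is less than $\tau/2$ for large $K$. Choose
a smooth $\Omega^0$ supported in $(0,\tau)$, bounded by $\omega/2$, and within
$\theta$ of $\Omega^\flat$ in $L^1$. Choose smooth functions $\psi_k$
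supported in $(t_k,t_k+\theta)$, with $0\leq\psi_k\leq2/\theta$ and integral
one. For $z\in\mathcal Z$ with $\|z\|\leq1$, put
\[
\Omega^z=\Omega^0+\theta^2\sum_{k=1}^Nz_k\psi_k\iota_{j_k}.
\]
The added term has uniform norm at most $2\sqrt N\theta\leq\omega/2$, and
$L^1$ norm at most $\sqrt N\theta^2\leq\theta$.

For two readings $\Omega_m,\Omega_m'$ and the same $b$, the solutions $D,D'$
satisfy
\begin{equation}
D(t)D'(t)^\top-\I_3=\int_0^tD\sk{\Omega_m-\Omega_m'}D'^\top dt'.
\label{eq:var}
\end{equation}
In particular, $\|D-D'\|\leq\|\Omega_m-\Omega_m'\|_{L^1}$. Also,
$D_b(\cdot\,;\Omega^\flat)$ has speed at most $\Xi$. On the support of
$\psi_k$ it follows that
\[
\|D_b(t;\Omega^z)-\Pi_k(b)\|\leq(2+\Xi)\theta.
\]
Insert this bound in \eqref{eq:var} for the readings $\Omega^z$ and
$\Omega^{z'}$, and use $\Pi_k\sk{\iota_{j_k}}\Pi_k^\top=\sk{f_k}$. For every
$b\in\mathcal G$,
\[
\Big\|D_b(\tau;\Omega^z)D_b(\tau;\Omega^{z'})^\top-\I_3
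-\theta^2\sk{\big(F(z-z')\big)(b)}\Big\|
\leq2(2+\Xi)\sqrt N\theta^3\|z-z'\|=\frac{\theta^2s}{2\sqrt N}\|z-z'\|.
\]
By \eqref{eq:sv}, some $b\in\mathcal G$ has
$\|(F(z-z'))(b)\|\geq s\|z-z'\|/\sqrt N$. For that $b$,
\[
\|D_b(\tau;\Omega^z)-D_b(\tau;\Omega^{z'})\|
\geq\frac{\theta^2s}{2\sqrt N}\|z-z'\|
=\frac{\eta^6\|z-z'\|}{32(2+\Xi)^2N^{11/2}}.
\]
Since $\eta^6=K^{-312K}$, the right side is at least $K^{-313K}\|z-z'\|$ for
large $K$. This proves the lemma.\hfill$\square$

\end{document}
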